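# Piecewise quadratic approximation of the $L_0$ norm and uniform sparse recovery beyond $L_1$ at high sampling rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of all sparse vectors in $\mathbb R^n$ from one set of $m$ Gaussian measurements when $m/n$ is close to 1. In this regime, $L_1$ minimization tolerates a fraction $0.239$ of nonzero entries, and $L_0$ minimization tolerates a fraction $1/2$. We pose a least absolute residual problem for approximating the $L_0$ norm by piecewise polynomials of degree $j$, and write $1-\rho_j$ for its value. Degree one gives the $L_1$ constant. We solve the quadratic case exactly and find $\rho_2\approx0.312$. For every $\rho<\rho_2$ and $m/n$ sufficiently close to 1, we give a polynomial-time algorithm that, with high probability, recovers all vectors with at most $\rho n$ nonzero entries. For $\rho>\rho_2$ and $m/n$ bounded away from 1, any such decoder would solve a testing problem on which all polynomials of degree $o(n)$ fail. More generally, if $n-m=n^{\kappa+o(1)}$ with $2/(j+1)<\kappa<2/j$ and $j\ge2$, the algorithm reaches every fraction below $\min\{\rho_j,1/2\}$, and larger fractions meet a low-degree or information-theoretic obstruction.

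**Keywords** sparse optimization, non-convex approximation, uniform recovery, phase transition, low-degree polynomials

**MSC(2020)** 90C26, 94A12, 68Q17

## 1 Introduction

Sparse solutions of underdetermined linear systems are sought in compressed sensing, error correction and robust regression [2, 11, 14]. Given $A\in\mathbb R^{m\times n}$ with $m<n$ and $b=Ax^*$, the basic model is

$$(\mathrm P)\qquad \min_{x\in\mathbb R^n}\|x\|_0\quad\text{subject to}\quad Ax=b. \tag{1.1}$$

Throughout, $A$ has independent standard normal entries and $d=n-m$. A decoder achieves *uniform recovery at level $\rho$* if, with probability tending to 1 as $n\to\infty$, it returns $x^*$ for all $x^*$ with $\|x^*\|_0\le\rho n$ simultaneously. The signal may therefore be chosen by an adversary who has seen $A$. We focus on high sampling rates, where $d/n$ is small. This is the error correction problem of Candès and Tao [2], in which $\ker A$ is a code of rate $d/n$ and $x^*$ is the error.

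The usual approach replaces $\|x\|_0$ by $\|x\|_1$. Dwork, McSherry and Talwar [11] found its exact limit,

$$\rho_1=\mathbb P\big(|Z|>\sqrt{2\log2}\big)\approx0.239,\qquad Z\sim N(0,1). \tag{1.2}$$

Every level below $\rho_1$ is achieved when $d/n$ is small enough, and no higher level is achieved. See also [14].

Non-convex models promise more. Wang, Xu and Tang [22] determined the corresponding limit for $L_q$ minimization. It is about $0.34$ for $q=1/2$ and tends to $1/2$ as $q\to0$. These results concern global minimizers, whose computation is NP-hard in general [12].

Efficient methods that improve on $L_1$ are known for signals independent of $A$ [4, 9, 23], and computational lower bounds for that setting appear in [4, 6]. They do not address uniform recovery. Algorithms for list-decodable regression [13, 19] tolerate many adversarial errors, but their guarantees require $n$ to be a large power of $d$. To our knowledge, $0.239$ has remained the best level achieved in polynomial time for Gaussian matrices with $d$ proportional to $n$.

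Li, Bai, Yu and Yuan [17] proposed a principle for designing a surrogate: among suitable piecewise quadratic minorants of the $L_0$ norm, take the one with the least absolute residual. This gave the function $2\|x\|_1-\|x\|^2$, whose empirical phase diagram lies above that of $L_1$. Their work raises two questions. How much is gained by passing from linear to quadratic pieces? Would pieces of higher degree gain more?

In this paper, we answer both questions for uniform recovery at high sampling rates. We adapt the principle of [17] by measuring the residual with the Gaussian weight. This defines constants $\rho_1\le\rho_2\le\cdots$, one for each degree, and we prove the following.

1. The first constant is (1.2). The second is given by explicit equations and satisfies $0.311<\rho_2<0.313$. Moreover, $\rho_{10}>1/2$.
2. Every level $\rho<\rho_2$ is achieved in polynomial time when $n\ge C(\rho)d$. For $j\ge3$, every level below $\min\{\rho_j,1/2\}$ is achieved when $n\ge d^{j/2}(\log n)^{C}$. The recovery is stable for approximately sparse signals.
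3. If $j\ge2$ and $n\le d^{(j+1)/2-\varepsilon}$, a decoder achieving a level above $\rho_j$ would solve a testing problem on which low-degree polynomials fail.

The third statement is evidence of computational hardness, not an unconditional lower bound for all polynomial-time algorithms. Subject to that qualification, quadratic pieces give the best possible level for codes of small constant rate. Our algorithm differs from that of [17], about which we make no claim.

Several of our tools come from earlier work. Conditional Hermite moments govern the complexity of single-index models [5, 18], and moment matching was used for list-decodable regression in [8]. Filtered moment tensors were used to locate relevant directions in [3, 7]. Our treatment of odd-order tensors follows the Cauchy–Schwarz argument of [1], and adversarial signs in random constraint problems are handled in [10]. What is new here is the extremal problem, its solution in degree two, and a decoder that attains its value against all signals.

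Section 2 introduces the approximation and solves the quadratic case. Section 3 presents the algorithm and its convergence. Section 4 contains the lower bound and the resulting phase diagram, and Section 5 concludes.

## 2 The piecewise quadratic approximation

We write $\varphi$ for the density of $Z\sim N(0,1)$, and $h_0,h_1,\dots$ for the orthonormal Hermite polynomials. The space $\mathcal P_j=\operatorname{span}\{h_1,\dots,h_j\}$ consists of the polynomials of degree at most $j$ with Gaussian mean zero. Let $|s|_0=1$ for $s\ne0$, and $|0|_0=0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ denotes the Frobenius norm.

### 2.1 The approximation for the $L_0$ norm

A feasible point $x$ of (P) differs from $x^*$ by a vector in $\ker A$. After scaling, the entries of this error are distributed almost like $Z$. If $y$ is a scaled entry of $x$ and $z$ is the corresponding entry of the error, then this coordinate contributes $|y-z|_0$ to $\|x^*\|_0$. We approximate this function from below.

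For a finite nonempty set $\mathcal Q\subset\mathcal P_j$, define the continuous piecewise polynomial

$$P_{\mathcal Q}(z)=\min\Big\{\max_{q\in\mathcal Q}q(z),\ 1+\min_{q\in\mathcal Q}q(z)\Big\}. \tag{2.1}$$

Let $q_y\in\mathcal Q$ maximize $q(y)$, with ties broken in a fixed order. Considering $z=y$ and $z\ne y$ separately gives

$$P_{\mathcal Q}(z)-q_y(z)\le|y-z|_0,\qquad y,z\in\mathbb R. \tag{2.2}$$

For every $y$, the Gaussian area between the two sides of (2.2) is $1-\mathbb EP_{\mathcal Q}(Z)$. The least absolute residual is thus $1-\rho_j$, where

$$\rho_j=\sup\{\mathbb EP_{\mathcal Q}(Z):\ \mathcal Q\subset\mathcal P_j\text{ finite and nonempty}\}. \tag{2.3}$$

Adding the same element of $\mathcal P_j$ to every $q$ leaves this expectation unchanged. For $j=1$, we may therefore take $\mathcal Q=\{\pm\lambda z\}$ with $\lambda\ge0$. The concave function $\lambda\mapsto\mathbb E\min\{\lambda|Z|,1-\lambda|Z|\}$ is maximal when $1/(2\lambda)=\sqrt{2\log2}$, and its maximum is (1.2).

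### 2.2 The dual problem

**Lemma 2.1.** *The number $\rho_j$ is the minimum of $\mathbb P(Y\ne Z)$ over all pairs of real random variables with $Z\sim N(0,1)$ and*

$$\mathbb E[h_l(Z)\mid Y]=0,\qquad l=1,\dots,j. \tag{2.4}$$

*The minimum is attained by a pair in which $Y$ has no atoms.*

*Proof.* Under (2.4), we have $\mathbb Eq_Y(Z)=0$. Hence (2.2) gives $\mathbb P(Y\ne Z)\ge\rho_j$.

For the converse, let $\Pi$ be the set of laws of $(Y,Z)$ on $[-\infty,\infty]\times\mathbb R$ with $Z\sim N(0,1)$. This set is convex and weakly compact. For a continuous map $u:[-\infty,\infty]\to\mathbb R^j$, put

$$J(\pi,u)=\pi(Y\ne Z)+\mathbb E_\pi\sum_{l=1}^ju_l(Y)h_l(Z).$$

The first term is lower semicontinuous in $\pi$ because $\{y\ne z\}$ is open. The second is continuous in $\pi$ by uniform integrability. Also, $J$ is affine in each variable and continuous in $u$. Sion's theorem [20] yields

$$\min_\pi\sup_uJ=\sup_u\min_\pi J.$$

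Fix $u$ and $\varepsilon>0$. Choose finitely many points $y_r$ whose images form an $\varepsilon$-net of the range of $u$, and let $\mathcal Q$ consist of the polynomials $\sum_lu_l(y_r)h_l$. Set $Y=Z$ when the first term in (2.1) attains the minimum at $Z$. Otherwise, let $Y$ be a point $y_r$ whose polynomial is smallest at $Z$. This pair satisfies

$$J\le\mathbb EP_{\mathcal Q}(Z)+\varepsilon\sqrt j\le\rho_j+\varepsilon\sqrt j.$$

Therefore some $\pi$ has $\sup_uJ(\pi,u)\le\rho_j$. Finiteness of this supremum forces (2.4), and then $\pi(Y\ne Z)\le\rho_j$.

Finally, whenever $Y$ equals one of its atoms, including $\pm\infty$, replace it by an independent normal variable. This preserves (2.4). It does not increase $\mathbb P(Y\ne Z)$, since $Z$ has no atoms. □

### 2.3 The best piecewise quadratic approximation

We first define the parameters of the solution. For $0<y\le1$, let

$$\tilde\varphi(y)=y^{-4}\varphi(1/y),\qquad F(y)=y\varphi(y)-y^{-1}\varphi(1/y).$$

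Then $F'=(1-y^2)(\varphi-\tilde\varphi)$ and $F(0+)=F(1)=0$. With $s=-2\log y$, we have $\log(\varphi/\tilde\varphi)=\sinh s-2s$. This function changes sign once on $(0,\infty)$ and is negative at $s=2\log 2$. Consequently, $F$ is nonnegative, it first increases and then decreases, and

$$\varphi(y)\le\tilde\varphi(y),\qquad 1/2\le y\le1. \tag{2.5}$$

For $c\in[0.515,0.516]$, put $z_\pm=(\sqrt{c^2+4}\pm c)/2$, so that $z_-z_+=1$. Define $I=[c/2-\eta,c/2+\eta]\subset(0,1)$ and $\tau$ by

$$\int_I(1-z^2)\varphi(z)\,dz=F(z_-),\qquad 2c\tau=1+\frac{c^2}4-\eta^2, \tag{2.6}$$

and let

$$r(c)=\varphi(z_-)+\varphi(z_+)-2\varphi(\tau)-\int_Iz\varphi(z)\,dz.$$

Direct evaluation gives the rounded values in Table 1.

**Table 1** The parameters at the two endpoints

| $c$ | $z_-$ | $F(z_-)$ | $\eta$ | $\tau$ | $r(c)$ |
|---|---|---|---|---|---|
| 0.515 | 0.77512 | 0.00506 | 0.0070 | 1.03520 | $+0.0007$ |
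| 0.516 | 0.77475 | 0.00508 | 0.0071 | 1.03344 | $-0.0002$ |

By continuity, we can fix $c$ in this interval with $r(c)=0$. Since $F$ is monotone on $[1/2,1]$, we have $0.00505<F(z_-)<0.00509$. Then (2.6) gives

$$0.0069<\eta<0.0072,\qquad I\subset(0.25,0.27),\qquad 1.0333<\tau<1.0353. \tag{2.7}$$

In particular, $z_-<1/\tau<\tau<z_+$.

**Theorem 2.2.** *Let $\lambda=1/(2c\tau)$. For $j=2$, the supremum in (2.3) is attained by $\mathcal Q^*=\{0,\ \lambda(z^2+cz-1),\ \lambda(z^2-cz-1)\}$, for which*

$$P_{\mathcal Q^*}(z)=\min\big\{\lambda(z^2+c|z|-1)_+,\ 1-\lambda(1+c|z|-z^2)_+\big\}.$$

*Its value is*

$$\rho_2=\mathbb P(|Z|\ge\tau)+\mathbb P(|Z|\in I)\in(0.311,\,0.313).$$

*Proof.* Let $\Omega=I\cup[\tau,\infty)$. Take any finite family of polynomials $q(z)=a_qz+b_q(1-z^2)$, and define

$$\Psi(u,v)=\max_q(a_qu+b_qv)+\max_q(-a_qu+b_qv).$$

This function is convex, positively homogeneous and even in $u$. In particular, it is nondecreasing in $u\ge0$. Bound (2.1) by its second term when $|z|\in\Omega$, and by its first term otherwise. This gives

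$$\mathbb EP_{\mathcal Q}(Z)\le\mathbb P(|Z|\in\Omega)+D_1+D_2, \tag{2.8}$$

where

$$D_1=\int_{z_-}^{\tau}\Psi(y,1-y^2)\varphi(y)\,dy-\int_{I\cup[\tau,z_+]}\Psi(z,z^2-1)\varphi(z)\,dz,$$

$$D_2=\int_{[0,z_-]\setminus I}\Psi(y,1-y^2)\varphi(y)\,dy-\int_{z_+}^\infty\Psi(z,z^2-1)\varphi(z)\,dz.$$

By homogeneity, the substitution $z=1/y$ turns the integrand $\Psi(z,z^2-1)\varphi(z)$ into $\Psi(y,1-y^2)\tilde\varphi(y)$.

We first show that $D_1\le0$. If $\Psi(u,v)$ is replaced by $u$, then $D_1=r(c)=0$. If it is replaced by $v$, then $D_1=0$ by the first equation in (2.6). We may thus subtract any linear function from $\Psi$ when computing $D_1$. Choose it so that the convex function $f(s)=\Psi(1,s)$ vanishes at $\pm s_0$, where $s_0=\tau-1/\tau$. Then $f\le0$ on $[-s_0,s_0]$ and $f\ge0$ outside this interval.

Now $\Psi(y,1-y^2)=yf(1/y-y)$ and $\Psi(z,z^2-1)=zf(z-1/z)$. Hence the ranges $y\in[1/\tau,\tau]$ and $z\in I$ make nonpositive contributions to $D_1$. The remaining contribution is

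$$\int_{z_-}^{1/\tau}yf(1/y-y)\big(\varphi(y)-\tilde\varphi(y)\big)\,dy,$$

which is nonpositive by (2.5).

For $D_2$, we return to the original $\Psi$. The function $g(y)=\Psi(y/(1-y^2),1)$ is nondecreasing on $[0,z_-]$, and

$$D_2=\int_0^{z_-}g\,dF_0,\qquad F_0(y)=F(y)-\int_{I\cap[0,y]}(1-z^2)\varphi(z)\,dz.$$

We have $F_0(0)=F_0(z_-)=0$, and $F_0=F\ge0$ on $[0,1/4]$. Since $F(1/4)>0.09>F(z_-)$, unimodality gives $F\ge F(z_-)$ on $[1/4,z_-]$. By (2.6), $F_0\ge0$ there as well. Integration by parts yields $D_2=-\int F_0\,dg\le0$. Thus $\rho_2\le\mathbb P(|Z|\in\Omega)$.

It remains to check equality for $\mathcal Q^*$. For this family,

$$\max_qq(z)-\min_qq(z)=\begin{cases}\lambda(1+cz-z^2),&0\le z\le z_-,\\ 2\lambda cz,&z_-\le z\le z_+,\\ \lambda(z^2+cz-1),&z\ge z_+.\end{cases}$$

By the second equation in (2.6), this difference is at least 1 exactly on $\Omega$. So (2.8) is an equality. Moreover, $\Psi(u,v)=2\lambda(c|u|-v)_+$. This equals the linear function $2\lambda(cu-v)$ at all arguments occurring in $D_1$, and it vanishes at all arguments occurring in $D_2$. Hence $D_1=D_2=0$.

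Finally, (2.7) gives $0.3005<\mathbb P(|Z|\ge\tau)<0.3015$ and $0.0106<\mathbb P(|Z|\in I)<0.0112$. □

### 2.4 An example of higher degree

**Proposition 2.3.** *We have $\rho_{10}>1/2$.*

*Proof.* Let $(Y,Z)$ be an optimal pair in Lemma 2.1 for $j=10$, and put $\Lambda(y)=\sum_{l=0}^5h_l(y)^2$. The conditional law of $Z$ given $Y$ has Gaussian moments up to order 10. Therefore

$$\Lambda(Y)^2\,\mathbb P(Z=Y\mid Y)\le\mathbb E\Big[\Big(\sum_{l=0}^5h_l(Y)h_l(Z)\Big)^2\,\Big|\,Y\Big]=\Lambda(Y),$$

and so $\mathbb E[\Lambda(Z)\mathbf 1_{Y=Z}]\le1$. With $u=y^2$,

$$\Lambda(y)=\frac{15}8+u\Big[\frac{15}8-\frac{5u}4+u^2\Big(\frac34-\frac u8+\frac{u^2}{120}\Big)\Big].$$

The inner parenthesis is at least $1/2$ for $u\le2$ and at least $9/32$ for all $u$. Hence the square bracket exceeds 1 for $u\le2$ and exceeds $1/4$ for all $u$. It follows that $\Lambda(y)\ge15/8+\min\{y^2,1/2\}$.

Suppose that $\mathbb P(Y=Z)\ge1/2$. Since $\mathbb P(|Z|\le s)\le0.8s$, we obtain

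$$\mathbb E[\Lambda(Z)\mathbf 1_{Y=Z}]\ge\frac{15}{16}+\int_0^{1/2}\Big(\frac p{0.8}\Big)^2dp>1,$$

a contradiction. □

## 3 Computational approach

In this section, we fix $j\ge2$ and $0<\rho<\rho'<\min\{\rho_j,1/2\}$. We choose $\mathcal Q\subset\mathcal P_j$ such that $P=P_{\mathcal Q}$ satisfies

$$\mathbb EP(Z)=\rho'+3\Delta,\qquad\Delta>0.$$

Constants may depend on these choices, but not on $n$, $d$ or $x^*$. Running times count arithmetic operations.

### 3.1 The iterative algorithm

**A Gaussian basis of the kernel.** Let $V$ be an orthonormal basis of $\ker A$. Independently, draw a uniform orthogonal $d\times d$ matrix $O$ and a standard Gaussian $n\times d$ matrix $G$. Set

$$B=VO(G^{\mathrm T}G)^{1/2}. \tag{3.1}$$

The columns of $B$ span $\ker A$. Since $VO$ is a uniform orthonormal frame, the polar decomposition shows that $B$ is a standard Gaussian matrix. We denote its rows by $g_1,\dots,g_n$. This step is performed once and does not use $b$.

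**Hermite tensors.** Let $H_l(g)$ be the symmetric tensor of order $l$ satisfying $\langle H_l(g),v^{\otimes l}\rangle=h_l(\langle g,v\rangle)$ for all unit vectors $v$. For example, $H_1(g)=g$ and $H_2(g)=(gg^{\mathrm T}-I_d)/\sqrt2$. For a standard Gaussian vector $g$ and any tensor $X$, orthonormality gives

$$\mathbb E\langle H_l(g),X\rangle^2\le\|X\|_F^2. \tag{3.2}$$

**Convex sets of tensors.** Let $\mathcal K_1$ be the unit ball of $\mathbb R^d$. For $l=2p$, let $\mathcal K_l$ consist of the tensors that have nuclear norm at most 1 as $d^p\times d^p$ matrices. For $l=2p+1\ge3$, view $X$ as a $d\times d^{2p}$ matrix, and let $X\in\mathcal K_l$ if there are matrices $S$ and $M$ with

$$\begin{pmatrix}S&X\\X^{\mathrm T}&M\end{pmatrix}\succeq0,\qquad\operatorname{tr}S\le1,\qquad\operatorname{tr}M\le1, \tag{3.3}$$

where $M$ is symmetric as a tensor of order $4p$. In this case $X=S^{1/2}WM^{1/2}$ for some $W$ with $\|W\|\le1$.

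Each $\mathcal K_l$ is compact, convex and symmetric about 0. It lies in the Frobenius unit ball and contains $v^{\otimes l}$ for every unit vector $v$.

**Parameters.** Expand each $q\in\mathcal Q$ as $q=\sum_{l=1}^jc_{q,l}h_l$, and put

$$\gamma=\min\Big\{1,\ \Delta\Big/\sum_{q,l}|c_{q,l}|\Big\}.$$

Choose $L\ge2$ and an integer $R$ such that

$$\mathbb P(2/L\le|Z|\le L/2)>\frac12+\rho',\qquad\Big(1-\frac{\gamma^2}{50}\Big)^{R/2}\le\frac1{2L^2}.$$

A small constant $\varepsilon\in(0,1/(2L)]$ will be fixed in Lemma 3.4. Let $\operatorname{med}(x)$ be the $\lceil n/2\rceil$-th smallest of the numbers $|x_i|$.

**Children of a feasible point.** Every feasible $x$ is its own child. If $\operatorname{med}(x)>0$, consider all scales

$$t=(1+\varepsilon)^r\operatorname{med}(x)/(2L)\le4L\operatorname{med}(x),\qquad r=0,1,\dots.$$

For each such $t$, each $q\in\mathcal Q$ and each $1\le l\le j$, form

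$$T=\frac1n\sum_{i:\ q_{x_i/t}=q}H_l(g_i). \tag{3.4}$$

Compute a tensor $X$ within Frobenius distance $\gamma/10$ of the projection of $T$ onto $\gamma^{-1}\mathcal K_l$. Take a singular value decomposition of $X$ as a $d\times d^{l-1}$ matrix. For each left singular vector $u$ with singular value at least $\gamma/4$, the two feasible points $x\pm(\gamma t/5)Bu$ are children of $x$.

---

**Algorithm 1** The iterative algorithm

1. **Input:** $A$, $b$ and the matrix $B$ in (3.1).
2. **Step 0:** Let $x^0=A^{\mathrm T}(AA^{\mathrm T})^{-1}b$.
3. **Step $k$** $(k\ge1)$**:** Generate all descendants of $x^{k-1}$ through $R$ generations. Let $x^k$ be one with the smallest value of $\operatorname{med}$.

---

For $j=2$, we may take $\mathcal Q=\mathcal Q^*$. The three index sets in (3.4) then come from thresholding $x$ at $\pm z_-t$, and the projection for $l=2$ is a soft thresholding of singular values. For odd $l\ge3$, the projection is a semidefinite program of polynomial size, to be solved to constant accuracy.

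### 3.2 Convergence analysis

The adversary influences the index sets in (3.4), so we need estimates that hold for all of them at once. These follow from the next lemma, which is proved in Subsection 3.3.

**Lemma 3.1.** *Let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz, and put*

$$\Xi=\sup_{X\in\mathcal K_l}\Big|\frac1n\sum_{i=1}^nf(\langle H_l(g_i),X\rangle)-\mathbb Ef(\langle H_l(g_1),X\rangle)\Big|.$$

*If $l\le2$, then $\mathbb E\Xi\le C\sqrt{d/n}$ and $\operatorname{Var}\Xi\le C/n$. If $l\ge3$ and $n\ge d^{l/2}$, then $\mathbb E\Xi\le(\log n)^{C_l}(d^{l/2}/n)^{1/2}$ for all large $n$.*

From now on, we assume that, for a sufficiently large constant $C_0$,

$$n\ge C_0d\quad\text{if }j=2,\qquad n\ge d^{j/2}(\log n)^{C_0}\quad\text{if }j\ge3. \tag{3.5}$$

**Lemma 3.2.** *With probability tending to 1, the following hold for all $l\le j$, all $X\in\mathcal K_l$, and all $z=Bv$ with $\|v\|=1$:*

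(i) $\frac1n\sum_i|\langle H_l(g_i),X\rangle|\le\|X\|_F+\gamma/4$.

(ii) $\frac1n\sum_i(1+|z_i|)^j\le C_j$ *and* $\frac1n\sum_iP(z_i)\ge\rho'+2\Delta$.

(iii) *More than $(1/2+\rho')n$ indices satisfy $1/L\le|z_i|\le L$.*

*Proof.* We apply Lemma 3.1 to finitely many fixed Lipschitz functions. By taking $C_0$ large, all the resulting deviations can be made smaller than any prescribed constant, with probability tending to 1. This uses Chebyshev's inequality for $j=2$ and Markov's inequality for $j\ge3$.

Taking $f(s)=|s|$ and using (3.2) gives (i). The same choice with $l=j$ and $X=v^{\otimes j}$ shows that the empirical mean of $w(z_i)$ is close to $\mathbb Ew(Z)$, where $w=1+|h_j|$. Since $(1+|s|)^j\le Cw(s)$, the first bound in (ii) follows.

Choose $C$ with $P+Cw\ge0$. Multiplying $P+Cw$ by a cutoff gives a compactly supported Lipschitz function $f_0\le P+Cw$ such that

$$\mathbb Ef_0(Z)\ge\mathbb E(P+Cw)(Z)-\Delta/2.$$

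Apply Lemma 3.1 with $l=1$ to $f_0$. Since $P\ge f_0-Cw$, the second bound in (ii) follows.

For (iii), use a Lipschitz function with values in $[0,1]$ that equals 1 when $2/L\le|s|\le L/2$ and vanishes unless $1/L\le|s|\le L$. □

The rest of the analysis is deterministic and takes place on the event of Lemma 3.2. We begin with the projection subproblem.

**Lemma 3.3.** *Let $T=\frac1n\sum_{i\in\mathcal I}H_l(g_i)$ for an arbitrary index set $\mathcal I$, and let $X$ be computed from $T$ as above. At most $30/\gamma^2$ singular values of $X$ are at least $\gamma/4$. If $\|v\|=1$ and $|\langle T,v^{\otimes l}\rangle|\ge\gamma$, then one of the corresponding left singular vectors $u$ satisfies $|\langle u,v\rangle|\ge\gamma/5$.*

*Proof.* Let $\bar X$ be the exact projection and $a=\|\bar X\|_F$. Lemma 3.2(i), applied to $\gamma\bar X$, gives $\langle T,\bar X\rangle\le a+1/4$. For any unit vector $v$, test the optimality condition of the projection at $\pm\gamma^{-1}v^{\otimes l}$. We obtain

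$$0\le\gamma^{-1}|\langle T-\bar X,v^{\otimes l}\rangle|\le\langle T-\bar X,\bar X\rangle\le a+\frac14-a^2\le\frac12.$$

Hence $a\le5/4$ and $\|X\|_F\le1.35$, which proves the first claim.

If $|\langle T,v^{\otimes l}\rangle|\ge\gamma$, the same inequality gives $|\langle X,v^{\otimes l}\rangle|\ge0.4\gamma$. In terms of the singular values $s_r$ and left singular vectors $u_r$,

$$\sum_rs_r^2\langle u_r,v\rangle^2=\|X^{\mathrm T}v\|^2\ge0.16\gamma^2.$$

If the second claim failed, this sum would be at most $\gamma^2/16+1.35^2\gamma^2/25<0.14\gamma^2$. □

Now let $x^*\in\mathbb R^n$ be arbitrary, let $b=Ax^*$, and put

$$e(x^*)=\min_{\|x'\|_0\le\rho n}\|x^*-x'\|_1,\qquad\zeta=\frac{e(x^*)}{(\rho'-\rho)n}.$$

Call an index $i$ *small* if $|x_i^*|\le\zeta$. At most $\rho'n$ indices are not small.

Every feasible point can be written as $x=x^*+\sigma Bv$ with $\|v\|=1$ and $\sigma=\sigma(x)\ge0$. By Lemma 3.2(iii), more than half of the indices are small and satisfy $1/L\le|(Bv)_i|\le L$. Therefore

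$$\sigma(x)/L-\zeta\le\operatorname{med}(x)\le L\sigma(x)+\zeta. \tag{3.6}$$

The approximation of Section 2 enters through the following lemma.

**Lemma 3.4.** *If the constant $\varepsilon$ is small enough, every feasible $x$ with $\sigma(x)>\zeta/\varepsilon$ has a child $x'$ with*

$$\sigma(x')^2\le(1-\gamma^2/50)\,\sigma(x)^2.$$

*Proof.* Write $x=x^*+\sigma z$ with $z=Bv$. By (3.6), $\sigma/(2L)\le\operatorname{med}(x)\le2L\sigma$. So one of the scales satisfies $\sigma\le t\le(1+\varepsilon)\sigma$. Put $y=x/t$.

For a small index, $|y_i-z_i|\le\varepsilon(1+|z_i|)$. Hence $|q(y_i)-q(z_i)|\le C\varepsilon(1+|z_i|)^j$ for all $q\in\mathcal Q$. Since $q_{y_i}$ is maximal at $y_i$,

$$q_{y_i}(z_i)\ge\max_qq(z_i)-2C\varepsilon(1+|z_i|)^j\ge P(z_i)-2C\varepsilon(1+|z_i|)^j.$$

For the other indices, $q_{y_i}(z_i)\ge P(z_i)-1$. Choose $\varepsilon$ with $2CC_j\varepsilon\le\Delta$. Summing over $i$ and using Lemma 3.2(ii), we get

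$$\frac1n\sum_iq_{y_i}(z_i)\ge\Delta.$$

The left side equals $\sum_{q,l}c_{q,l}\langle T_{q,l},v^{\otimes l}\rangle$, where $T_{q,l}$ is the tensor (3.4). Thus $|\langle T_{q,l},v^{\otimes l}\rangle|\ge\gamma$ for some $q$ and $l$.

Let $\theta=\gamma/5$. By Lemma 3.3, there is a child $x'=x-\theta tBu$ with $\|u\|=1$ and $\langle u,v\rangle\ge\theta$. For this child,

$$\sigma(x')^2=\|\sigma v-\theta tu\|^2\le\sigma^2-\theta^2(2\sigma t-t^2)\le\sigma^2\big(1-\theta^2(1-\varepsilon^2)\big).$$

The claim follows because $\varepsilon^2\le1/2$. □

**Theorem 3.5.** *Let $j\ge2$ and $0<\rho<\min\{\rho_j,1/2\}$. There are constants $C_0$ and $C$ such that, under (3.5), the following hold with probability tending to 1 over $(A,B)$, simultaneously for all $x^*\in\mathbb R^n$ and $b=Ax^*$.*

(i) *The iterates of Algorithm 1 satisfy*

$$\|x^k-x^*\|\le C2^{-k}\|x^*\|+\frac C{\sqrt n}\min_{\|x'\|_0\le\rho n}\|x^*-x'\|_1,\qquad k\ge0.$$

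(ii) *If $0<\|x^*\|_0\le\rho n$, then $x^*$ is obtained exactly after $O(1+\log(\|x^*\|/x^*_{\min}))$ iterations, with one additional linear system solved per iteration. Here $x^*_{\min}$ is the smallest nonzero modulus of an entry of $x^*$.*

(iii) *Each iteration takes time polynomial in $n$.*

*Proof.* By Lemma 3.4 and the choice of $R$, some descendant $x'$ of $x^{k-1}$ satisfies

$$\sigma(x')\le\max\{\sigma(x^{k-1})/(2L^2),\ \zeta/\varepsilon\}.$$

Since $\operatorname{med}(x^k)\le\operatorname{med}(x')$, two applications of (3.6) give

$$\sigma(x^k)\le L^2\sigma(x')+2L\zeta\le\tfrac12\sigma(x^{k-1})+C\zeta.$$

By Lemma 3.2(ii) and (iii), $\|x-x^*\|$ and $\sqrt n\,\sigma(x)$ agree up to constant factors for all feasible $x$. Also, $x^*-x^0$ is the orthogonal projection of $x^*$ onto $\ker A$, so $\|x^0-x^*\|\le\|x^*\|$. This proves (i).

For (ii), we have $\zeta=0$. After each iteration, look for a solution of $Ax=b$ supported on the $\lfloor\rho n\rfloor$ entries of $x^k$ of largest modulus. Any such solution has median zero, so it equals $x^*$ by (3.6). Once $\|x^k-x^*\|<x^*_{\min}/2$, these entries contain the support of $x^*$, and a solution exists. Part (i) bounds the number of iterations needed.

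For (iii), the number of triples $(t,q,l)$ is bounded by a constant. By Lemma 3.3, so is the number of children of any point. Since $R$ is constant, an iteration requires a bounded number of projections and singular value decompositions, each of polynomial size. □

### 3.3 Proof of the uniform estimate

*Proof of Lemma 3.1.* Write $\|T\|_{(l)}=\sup_{X\in\mathcal K_l}\langle T,X\rangle$, and let $\xi_i$ be independent random signs. Symmetrization and the contraction inequality [16, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\Xi\le\frac4n\,\mathbb E\Big\|\sum_i\xi_iH_l(g_i)\Big\|_{(l)}.$$

If $g^1,\dots,g^l$ are independent standard Gaussian vectors and $g=l^{-1/2}\sum_sg^s$, then

$$\mathbb E[g^1\otimes\cdots\otimes g^l\mid g]=l^{-l/2}\sqrt{l!}\,H_l(g).$$

Indeed, both sides are symmetric tensors, and Gaussian integration by parts shows that they agree on every $v^{\otimes l}$. Jensen's inequality now yields

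$$\mathbb E\Xi\le\frac{C_l}n\,\mathbb E\|U\|_{(l)},\qquad U=\sum_{i=1}^ng_i^1\otimes\cdots\otimes g_i^l, \tag{3.7}$$

where the signs have been absorbed into the vectors $g_i^1$.

*The case $l\le2$.* For $l=1$, we have $\mathbb E\|U\|\le\sqrt{nd}$. For $l=2$, we have $U=G_1^{\mathrm T}G_2$ with independent Gaussian $n\times d$ matrices. This has the law of $(G_1^{\mathrm T}G_1)^{1/2}G_3$, where $G_3$ is an independent Gaussian $d\times d$ matrix. Hence $\mathbb E\|U\|\le4\sqrt{nd}$.

As a function of $B$, the variable $\Xi$ is locally Lipschitz. The squared norm of its gradient is at most $1/n$ for $l=1$, and at most $2\|B\|^2/n^2$ for $l=2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Xi\le C/n$.

*The case $l\ge3$.* Below, $\lesssim$ hides constants and powers of $\log n$ that depend only on $l$. We use two standard consequences of the matrix series and matrix Chernoff bounds in [21].

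(a) For fixed $N\times N$ matrices $C_i$ and independent signs or standard normal variables $\xi_i$,

$$\Big(\mathbb E\Big\|\sum_i\xi_iC_i\Big\|^4\Big)^{1/2}\le C\log(2N)\max\Big\{\Big\|\sum_iC_iC_i^{\mathrm T}\Big\|,\ \Big\|\sum_iC_i^{\mathrm T}C_i\Big\|\Big\}.$$

(b) For $n$ independent vectors $a_i\in\mathbb R^N$ with $\mathbb Ea_ia_i^{\mathrm T}=I_N$ and $\|a_i\|^2=N$,

$$\Big(\mathbb E\Big\|\sum_ia_ia_i^{\mathrm T}\Big\|^2\Big)^{1/2}\le C\big(n+N\log(2N)\big).$$

Let $p=\lfloor l/2\rfloor$ and $N=d^p\le n$. In each summand of $U$, rescale the last $2p$ Gaussian factors to have length $\sqrt d$. Lengths are independent of directions, and the largest of the $n$ products of normalized lengths has expectation $\lesssim1$. By the contraction principle, it suffices to treat the rescaled tensor.

Group the $2p$ rescaled factors into two tensor products $a_i,a_i'\in\mathbb R^N$. These are independent, symmetrically distributed, and satisfy the assumptions of (b). By (a) and (b),

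$$\Big(\mathbb E\Big\|\sum_i\xi_ia_ia_i'^{\mathrm T}\Big\|^4\Big)^{1/2}\lesssim Nn. \tag{3.8}$$

For even $l$, the norm $\|\cdot\|_{(l)}$ is the operator norm, so (3.7) and (3.8) finish the proof.

For odd $l$, the slices of the rescaled tensor are

$$U_r=\sum_i(g_i^1)_r\,a_ia_i'^{\mathrm T},\qquad r=1,\dots,d.$$

Given the vectors $a_i$ and $a_i'$, these slices are independent and identically distributed. Let $X\in\mathcal K_l$, with $M$ as in (3.3). The factorization $X=S^{1/2}WM^{1/2}$ and the Cauchy–Schwarz inequality give

$$\langle U,X\rangle^2\le\sum_r\operatorname{vec}(U_r)^{\mathrm T}M\operatorname{vec}(U_r)=\Big\langle M,\sum_rU_r\otimes U_r\Big\rangle.$$

Here $\otimes$ is the Kronecker product, and the equality uses the tensor symmetry of $M$.

Let $\bar U$ be the conditional mean of $U_1\otimes U_1$. By the same symmetry,

$$\langle M,\bar U\rangle=\sum_i(a_i\otimes a_i')^{\mathrm T}M(a_i\otimes a_i').$$

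Since $M\succeq0$ and $\operatorname{tr}M\le1$, it follows that

$$\|U\|_{(l)}^2\le\Big\|\sum_r(U_r\otimes U_r-\bar U)\Big\|+d\,\Big\|\sum_i(a_i\otimes a_i')(a_i\otimes a_i')^{\mathrm T}\Big\|.$$

By conditional symmetrization, (a) and (3.8), the first term has expectation

$$\lesssim\mathbb E\Big(\sum_r\|U_r\|^4\Big)^{1/2}\lesssim\sqrt d\,Nn=d^{l/2}n.$$

By (b) in dimension $N^2$, the second term has expectation $\lesssim d(n+N^2)\le2d^{l/2}n$. Substitution into (3.7) gives the claim. □

## 4 Phase diagram research

We now show that the constant $\rho_j$ also gives an obstruction. Fix $j\ge2$ and $\rho\in(\rho_j,1)$. Take the atomless optimal pair in Lemma 2.1 and, with probability $(\rho-\rho_j)/2$, replace $Y$ by an independent copy. The new pair $(Y,Z)$ still satisfies (2.4), the variable $Y$ has no atoms, and $\mathbb P(Y\ne Z)<\rho$.

Consider two laws for $(B,y)$. In both, $B$ is a standard Gaussian $n\times d$ matrix with rows $g_i$.

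- Under $\mathbb P_0$, the $y_i$ are independent copies of $Y$, independent of $B$.
- Under $\mathbb P_1$, a vector $v$ is drawn uniformly from $\{\pm d^{-1/2}\}^d$. Each $y_i$ is then drawn independently from the law of $Y$ given $Z=\langle g_i,v\rangle$.

In the terminology of [5], $\mathbb P_1$ is a single-index model with generative exponent at least $j+1$. Part (ii) below is the low-degree calculation for such models [5, 15], which we include for completeness.

**Theorem 4.1.** *Let $j\ge2$, $\rho>\rho_j$ and $\rho n<m<n$.*

(i) *Any decoder achieving uniform recovery at level $\rho$ gives a test between $\mathbb P_0$ and $\mathbb P_1$ whose error tends to 0. The test uses one call to the decoder and polynomial additional time.*

(ii) *Suppose that $nD^{(j-1)/2}=o(d^{(j+1)/2})$. Then*

$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$$

*uniformly over all $f\in L^2(\mathbb P_0)$ that are polynomials of degree at most $D$ in $B$, with arbitrary dependence on $y$.*

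*Proof.* (i) Apply the construction (3.1) to the orthogonal complement of the range of $B$, and transpose the result. This produces a standard Gaussian $m\times n$ matrix $A$ whose kernel is the range of $B$. Run the decoder on $b=Ay$. Accept if it returns a feasible vector with at most $\rho n$ nonzero entries.

Under $\mathbb P_1$, the vector $x^*=y-Bv$ satisfies $Ax^*=b$. By the law of large numbers, $\|x^*\|_0\le\rho n$ with probability tending to 1. Uniform recovery applies even though $x^*$ depends on $A$, so the test accepts with probability tending to 1.

Under $\mathbb P_0$, acceptance requires a vector $y-Bw$ with more than $d$ zeros. For some set $\mathcal I$ of $d+1$ indices, $y_{\mathcal I}$ would then lie in the range of the corresponding row submatrix of $B$. This has probability zero, since $y_{\mathcal I}\ne0$ almost surely and $y$ is independent of $B$.

(ii) Put $\chi_l(Y)=\mathbb E[h_l(Z)\mid Y]$ and $\beta_l=\mathbb E\chi_l(Y)^2$. Then $\beta_0=1$, $\beta_1=\cdots=\beta_j=0$, and $\beta_l\le1$ for all $l$.

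The vector $y$ has the same law under both hypotheses. Under $\mathbb P_1$, it is independent of $v$, and the rows of $B$ are independent given $(y,v)$, with

$$\mathbb E_1[H_l(g_i)\mid y,v]=\chi_l(y_i)v^{\otimes l}.$$

Expand $f$ in the Hermite basis of $B$, with coefficients depending on $y$. The Cauchy–Schwarz inequality gives

$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0f\cdot\sum_{s=1}^D\mathbb E\langle v,v'\rangle^s\sum_{l_1+\cdots+l_n=s}\ \prod_i\beta_{l_i}, \tag{4.1}$$

where $v'$ is an independent copy of $v$.

Let $J=j+1$. The hypothesis implies $D\le n$ for large $n$. A nonzero product in (4.1) has at most $s/J$ positive indices $l_i$. Hence the inner sum is at most

$$\sum_{1\le r\le s/J}\binom nr\binom{s-1}{r-1}\le2^s\Big(\frac{eJn}s\Big)^{s/J}\le(2e)^s\Big(\frac ns\Big)^{s/J}.$$

Moreover, $0\le\mathbb E\langle v,v'\rangle^s\le(s/d)^{s/2}$. The double sum in (4.1) is therefore bounded by

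$$\sum_{s\ge1}\Big[2e\Big(\frac{nD^{(j-1)/2}}{d^{(j+1)/2}}\Big)^{1/J}\Big]^s=o(1).\qquad\square$$

The assumption $\rho n<m$ loses nothing, because uniform recovery is impossible without it. Uniform recovery is also impossible at any level $\rho>1/2$. Splitting a nonzero kernel vector into two halves gives two distinct signals at that level with the same measurements.

Table 2 combines Theorems 3.5 and 4.1 with Proposition 2.3. In every row, the limit for $L_1$ minimization is at most $\rho_1\approx0.239$.

**Table 2** Uniform recovery at high sampling rates

| $d=n-m$ | Algorithm 1 achieves | Obstruction at higher levels |
|---|---|---|
| $\sim\beta n$, with $\beta>0$ fixed | any $\rho<\rho_2$, if $\beta\le\beta(\rho)$ | degree $o(n)$ fails above $\rho_2$ |
| $n^{\kappa+o(1)}$, $\frac23<\kappa<1$ | any $\rho<\rho_2$ | degree $n^{\Omega(1)}$ fails above $\rho_2$ |
| $n^{\kappa+o(1)}$, $\frac2{j+1}<\kappa<\frac2j$, $j\ge3$ | any $\rho<\min\{\rho_j,\frac12\}$ | degree $n^{\Omega(1)}$ fails above $\rho_j$; non-uniqueness above $\frac12$ |
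| $n^{\kappa+o(1)}$, $0<\kappa<\frac15$ | any $\rho<\frac12$ | non-uniqueness above $\frac12$ |

**Remark 4.2.** Failure of low-degree polynomials is widely used as evidence of hardness [15], but it is not a proof. Lattice reduction, for example, overcomes it in some noiseless models [24]. We resampled a positive fraction of the $y_i$ so that the testing problem is not noiseless. If this problem has no polynomial-time test in the ranges of Table 2, then the levels in the table are optimal among all polynomial-time decoders.

**Remark 4.3.** Under the same assumption, $L_{1/2}$ minimization cannot be carried out efficiently up to its own threshold. Take $\rho=0.33$ and let $d/n$ be a small constant. By [22], its global minimizer recovers every signal at level $\rho$. Since $0.33>\rho_2$, computing that minimizer for all such signals would solve the testing problem of Theorem 4.1.

## 5 Conclusions

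For Gaussian measurements at high sampling rates, the least absolute residual of a piecewise polynomial approximation of the $L_0$ norm determines a level of uniform recovery that can be reached in polynomial time. Linear pieces give the $L_1$ level $0.239$. Quadratic pieces raise it to about $0.312$ while the kernel keeps a dimension proportional to $n$. Pieces of degree $j$ can be used once $n$ exceeds $d^{j/2}$ by logarithmic factors, and the low-degree bounds match both these levels and these exponents.

Our constants are not intended for practical use, and we prove no improvement over $L_1$ when $m/n$ is far from 1. The best efficient level in that range remains open, as does the smallest degree $j$ with $\rho_j\ge1/2$, which lies between 3 and 10.
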